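# A Counterexample and a Golden-Ratio Bound for Stochastic Event-Triggered Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large the relative triggering threshold can be in the Nash equilibrium (NE) seeking algorithm of Huo et al. (2023). Their theorem asserts exponential convergence on strongly connected digraphs, for suitable step sizes, whenever $\sigma\|L\|^2\le (N-1)/(2N)$. Here $\sigma$ is the largest threshold, $L$ the Laplacian, and $N$ the number of players. We disprove this assertion. For every $C>(3-\sqrt5)/2\approx0.382$, we construct a weighted digraph, a strongly monotone quadratic game, player-dependent thresholds with $\sigma\|L\|^2<C$, and an initial state from which the estimates diverge and the actions stay at distance one from the NE. The step sizes are arbitrary, the decaying offset of the trigger is suitably chosen, and the trigger variables are constant or white. Moreover, we prove that $\sigma\|L\|^2<9/37\approx0.243$ does ensure exponential convergence without Zeno behavior, given a small gradient step and a large consensus gain.

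## 1 Introduction

Non-cooperative games describe competition for shared resources such as spectrum and power. In a large network, a player observes only its neighbors and must estimate the remaining actions. Ye and Hu (2017) obtained these estimates by leader-following consensus, which requires continuous communication.

Event-triggered mechanisms let a player stay silent until its last message is too inaccurate. For consensus, Garcia et al. (2013) compared the event error with the sampled disagreement on undirected graphs. Nowzari and Cortés (2016) treated weight-balanced digraphs, and Yi et al. (2014) treated unbalanced ones. Zhang et al. (2021) applied a dynamic trigger to NE seeking. These works give sufficient conditions for convergence.

Following Tsang et al. (2019), Huo et al. (2023) proposed a stochastic trigger for constrained games. Its random part decays exponentially, while its deterministic part tolerates a squared error of $\sigma_i$ times the squared local disagreement. Their main theorem claims exponential convergence for suitable step sizes if

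$$\sigma\|L\|^2\le\frac{N-1}{2N},\qquad \sigma=\max_i\sigma_i. \tag{1}$$

Since larger thresholds are meant to save communication, it is natural to ask how far (1) can be relaxed. It turns out that its constant has to be lowered. To our knowledge, no counterexample has been given before. Our contributions are the following:

1) We construct diverging solutions with $\sigma\|L\|^2$ below any constant greater than $\varphi^2$, where $\varphi=(\sqrt5-1)/2$. The examples use player-dependent thresholds, a particular initial state and offset, and constant or white trigger variables. They meet all hypotheses of Huo et al. (2023).

2) We identify the cause. A node can output a longer path than it receives, and do so again in every period. The threshold for this effect is exactly $\varphi$.

3) We prove convergence, for a small gradient step and a large consensus gain, under a threshold condition that each player checks from its own incoming weights. The best constant that can replace the right side of (1) therefore lies in $[9/37,\varphi^2]$.

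Sections 2 and 3 give the preliminaries and the problem. Section 4 contains the construction and the two theorems. Section 5 gives examples that can be checked by hand, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $|\cdot|_1$ is the sum of the moduli of all entries of a vector or matrix. We write $\iota_k$ for the $k$th standard basis vector, $\mathbf 1$ for the vector of ones, $\mathrm i$ for the imaginary unit, and $\operatorname{spr}$ for the spectral radius. Note that $\varphi^2=1-\varphi=(3-\sqrt5)/2$.

## 2 Preliminaries

### 2.1 Game theory

Player $i\in\{1,\dots,N\}$, with $N>1$, chooses $x_i$ in a nonempty closed interval $\mathcal X_i$ to minimize a convex cost $f_i(x)$. An NE is a point of $\mathcal X=\prod_i\mathcal X_i$ at which no player gains by deviating alone. We write $F_i=\partial f_i/\partial x_i$ and $F=[F_1,\dots,F_N]^T$.

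### 2.2 Graph theory

The weight $a_{ij}\ge0$ is positive when player $i$ hears player $j$, and $a_{ii}=0$. Let $A=[a_{ij}]$, $d_i=\sum_ja_{ij}$, $\bar a_i=\max_ja_{ij}$, and $L=\operatorname{diag}\{d_i\}-A$. The graph is strongly connected throughout. By the Perron–Frobenius theorem, there are $p_i>0$ with

$$\sum_ip_i=1,\qquad \sum_ip_ia_{ij}=p_jd_j. \tag{2}$$

### 2.3 Projection operator

The Euclidean projection $\mathbb P_{\mathcal X}$ is non-expansive. For any $\alpha>0$, the NEs are the fixed points of $x\mapsto\mathbb P_{\mathcal X}(x-\alpha F(x))$ (Facchinei and Pang (2003)).

## 3 Problem Formulation

We keep the assumptions of Huo et al. (2023), under which there is a unique NE $x^*$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and each $F_i$ is $\bar l$-Lipschitz.

**Assumption 2.** For some $\mu>0$, $(x-x')^T(F(x)-F(x'))\ge\mu\|x-x'\|^2$ for all $x,x'\in\mathbb R^N$.

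Player $i$ keeps an estimate $y_i\in\mathbb R^N$ of $x$. With hats denoting the latest broadcast values, the algorithm is

$$
\begin{aligned}
\dot x_i&=\mathbb P_{\mathcal X_i}\big(x_i-\alpha F_i(y_i)\big)-x_i,\\
\dot y_{ij}&=-\beta\big[z_{ij}+a_{ij}(\hat y_{ij}-\hat x_j)\big],\qquad z_i=\sum_ka_{ik}(\hat y_i-\hat y_k).
\end{aligned}\tag{3}
$$

Let $e_{x_i}=\hat x_i-x_i$, $e_{y_i}=\hat y_i-y_i$, and

$$\rho_i=e_{x_i}^2+\|e_{y_i}\|^2-\sigma_i\|z_i\|^2,\qquad \delta_i(t)=\delta_i(0)e^{-\eta t}.$$

All players broadcast at $t=0$. The next broadcast time of player $i$ is always the infimum of the later times at which

$$\xi_i(t)>\kappa\exp\big(-c_i\rho_i(t)/\delta_i(t)\big). \tag{4}$$

Here $\kappa>1$ and $\sigma_i,c_i,\delta_i(0),\eta>0$. The process $\xi_i$ is stationary and ergodic with values in $(\underline\xi,1)$, where $\underline\xi>0$.

Theorem 10 of Huo et al. (2023), in the arXiv version to which we refer throughout, claims exponential convergence to $x^*$ under (1) for sufficiently large $\beta$ and small $\alpha$. It places no further restriction on $\eta$, $\delta_i(0)$ or $\xi_i$. Only our counterexample uses the next assumption.

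**Assumption 3.** There is a constant $\bar\xi$ such that, almost surely, every $\xi_i$ has supremum $\bar\xi$ on every open time interval.

This covers a constant $\xi_i$, which Huo et al. explicitly allow. It also covers the white case of independent uniform variables $\xi_i(t)$, with $\bar\xi=1$, as one sees by considering rational times. Under Assumption 3, right-continuity of $\rho_i$ shows that (4) has the same triggering times as

$$\rho_i(t)>\delta_i(t)\ln(\kappa/\bar\xi)/c_i. \tag{5}$$

Call $C$ *safe* if, for every graph, game and thresholds with $\sigma\|L\|^2\le C$, some $\alpha,\beta>0$ give $x(t)\to x^*$ almost surely for all initial states and all other trigger parameters. Our objective is to bound the supremum $C^*$ of the safe constants.

**Remark 1.** As in the compact form analyzed by Huo et al., we apply (3) also for $j=i$. Their text instead sets $y_{ii}=x_i$. Our counterexample satisfies both conventions.

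## 4 Main Results

We first build a network that carries a growing wave. We then embed it in (3)–(4), and finally prove the convergence theorem.

### 4.1 Proposed Network

Consider finitely many nodes $v$ with states $w_v\in\mathbb C^J$, rates $d_v>0$, and matrix weights:

$$\dot w_v=u_v:=\sum_{v'\ne v}B_{vv'}\hat w_{v'}-d_v\hat w_v. \tag{6}$$

Node $v$ broadcasts as soon as

$$\|w_v-\hat w_v\|^2-\sigma_v\|u_v\|^2>\theta(t). \tag{7}$$

In this subsection, $\theta=0$.

The network will be a loop. A chain of fast nodes amplifies a rotating signal, which is a form of string instability (Swaroop and Hedrick (1996)). A chain of slow nodes closes the loop and keeps the Laplacian norm small. Slow nodes would attenuate a rotating signal, so converters remove the rotation before the slow chain and restore it afterwards.

**Definition 1.** A *drive* is a step function $u$ on $[0,h)$ with nonzero values $u_1,\dots,u_k$, $k\ge2$, and breakpoints $0<t_1<\dots<t_{k-1}<h$. Put

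$$E(t)=\int_0^tu,\qquad r(u)=\frac{\|E(h)\|}{\|u_k\|},\qquad \operatorname{TV}(u)=\sum_{j<k}\|u_{j+1}-u_j\|.$$

The drive is *regular* if $\|E(t_j)\|<r(u)\min\{\|u_j\|,\|u_{j+1}\|\}$ for every $j<k$. A regular drive is *amplifying* if

$$\|u_k-E(h)\|=\|u_1\|\quad\text{and}\quad\operatorname{TV}(u)<\|E(h)\|.$$

The function $\|E\|^2$ is convex on each piece. Hence a regular drive satisfies $\|E(t)\|<r(u)\|u(t)\|$ for $t<h$, and $\|E\|^2$ has positive slope at $h$. A node with $\sigma_v=r(u)^2$ that broadcasts at $0$ therefore broadcasts next at $h$, provided its input does not jump there. Regularity survives small changes of the values $u_j$.

**Lemma 1.** *For every $s\in(\varphi,1)$, there is a complex scalar amplifying drive with $r(u)<s$. Every amplifying drive, in any dimension, has $r(u)>\varphi$.*

**Proof.** Choose $R$ with $\varphi<1-1/R<s$. Then $R\varphi^2>1$. For small $\chi>0$, let $t_*=\varphi(1+\ln R)$ and

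$$\tilde u(t)=e^{-\mathrm i\chi\ln R}\exp\big((1+\mathrm i\chi)\max\{t/\varphi-1,0\}\big),\qquad0\le t\le t_*.$$

This curve starts on the unit circle, ends at $R$, and has length $\ell=(R-1)\sqrt{1+\chi^2}$. It satisfies $\int_0^t|\tilde u|\le\varphi|\tilde u(t)|$, and

$$X+\mathrm iY:=\int_0^{t_*}\tilde u=\varphi\,\frac{R+\mathrm i\chi e^{-\mathrm i\chi\ln R}}{1+\mathrm i\chi}=\varphi R-\mathrm i\varphi(R-1)\chi+O(\chi^2).$$

Let $E_*=R-\sqrt{1-Y^2}+\mathrm iY$. For small $\chi$, we have $X<\operatorname{Re}E_*$ and $\varphi<|E_*|/R<s$. Since $R\varphi^2>1$, we also have

$$|E_*|^2=R^2+1-2R\sqrt{1-Y^2}\ge(R-1)^2+RY^2>\ell^2.$$

Fix such a $\chi$. Replace $\tilde u$ by its left-endpoint step approximation on a fine partition, and redefine $X,Y,E_*$ accordingly. The strict inequalities persist. Append the value $R$ for a time $(\operatorname{Re}E_*-X)/R$.

The resulting drive has $E(h)=E_*$, $|R-E_*|=1=|u_1|$, and $\operatorname{TV}(u)\le\ell<|E_*|$. At its breakpoints, $|E|/\min\{|u_j|,|u_{j+1}|\}\le\varphi+o(1)$ as the mesh tends to zero. Thus it is regular for a fine partition.

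For the converse, work in a real Euclidean space and normalize $\|u_1\|=1$. Write $r=r(u)$, $R_j=\|u_j\|$, $n_j=u_j/R_j$, and $R=R_k$. The distance $Y_j=\|E(t)\wedge n_j\|$ from $E(t)$ to the line $\mathbb Rn_j$ is constant on the $j$th piece, and $Y_1=0$. Regularity gives

$$|Y_{j+1}-Y_j|\le\|E(t_j)\|\,\|n_{j+1}-n_j\|\le r\sqrt{R_jR_{j+1}}\,\|n_{j+1}-n_j\|.$$

Also, $\|u_{j+1}-u_j\|^2=(R_{j+1}-R_j)^2+R_jR_{j+1}\|n_{j+1}-n_j\|^2$. The triangle inequality for the planar points $(R_j,Y_j/r)$ yields

$$\operatorname{TV}(u)^2\ge(R-1)^2+Y_k^2/r^2.$$

Let $\psi$ be the angle between $u_k$ and the unit vector $u_k-E(h)$. Then $Y_k=\sin\psi$ and

$$r^2R^2=\|E(h)\|^2=(R-1)^2+2R(1-\cos\psi).$$

Amplification therefore forces $1+\cos\psi<2Rr^2$. Eliminating $\cos\psi$ gives $(R+1)^2<5r^2R^2$. Finally, $1\ge R-rR$, so $\sqrt5\,r>1+1/R\ge2-r$. This means $r>\varphi$. ∎

We next turn drives into components that can be connected. Fix a growth rate $\lambda>0$. A *type* is a pair $(h,\zeta)$ with $|\zeta|=e^{\lambda h}$. Its *staircase of phase* $\tau$ is

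$$S_\tau(t)=e^{\lambda\tau}\zeta^{\lfloor(t-\tau)/h\rfloor}.$$

Suppose a right-continuous step function $b$ satisfies $b(t+h)=\zeta b(t)$ and has its jumps, modulo $h$, at the points $\tau_j$. Then

$$b=\sum_jb_jS_{\tau_j},\qquad b_j=e^{-\lambda\tau_j}\frac{b(\tau_j)-b(\tau_j^-)}{1-1/\zeta}. \tag{8}$$

Indeed, the difference of the two sides has no jumps, so it is constant. It vanishes because $\zeta\ne1$.

**Definition 2.** A *stage* from an input type to an output type, with rate $d\in(0,1]$ and gain $g>0$, is a trajectory on $\mathbb R$ of one node,

$$\dot w=\sum_jb_jS^{\rm in}_{\tau_j}-d\hat w,$$

with finitely many nonzero vectors $b_j$, such that:

- the node broadcasts on $h_{\rm out}\mathbb Z$, and its drives between broadcasts are regular with a common ratio $\sqrt{\sigma_v}$;
- the jump sets of the inputs are disjoint from each other and from $h_{\rm out}\mathbb Z$;
- $\sum_j|b_j|_1\le d$, and $\mathbf c^T\hat w=gS_0^{\rm out}$ for some $\mathbf c$ with $|\mathbf c|_1\le1$.

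Shrinking $\mathbf c$ gives any smaller gain. Replacing $w(t)$ by $e^{\lambda\tau}w(t-\tau)$ adds $\tau$ to all phases, so every output phase is available.

**Lemma 2.** *Let $s\in(\varphi,1)$ and $d_0\in(0,1)$. There are a dimension $J$, numbers $\lambda>0$ and $g_0>1$, and types $\mathrm I=(h,\zeta)$ and $\mathrm{II}=(h',e^{\lambda h'})$ that admit the following stages:*

*(a) an amplifier from I to I, with rate $1$ and gain $g_0$;*

*(b) for each $\tau\in[h'/4,h'/2]$, a slow stage from II to II, with rate $d_0$, gain $g_0^{-1/2}$ and a single input of phase $\tau$, whose state is a positive multiple of $\iota_1$;*

*(c) a converter from I to II and a converter from II to I.*

*All of them have $\sigma_v<s^2$ and $w(t+T)=e^{\lambda T}w(t)$, where $T$ is a common multiple of $h$ and $h'$.*

**Proof.** Take the drive of Lemma 1, of duration $h$, and let $\omega=(u_k-E(h))/u_1$. Then $|\omega|=1$. For $\zeta$ near $\omega$, modify only $u_1$ so that

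$$\zeta u_1=u_k-E(h). \tag{9}$$

This equation reads $(\zeta+t_1)u_1=u_k-\int_{t_1}^hu$. Regularity gives $t_1<r(u)<1$, so $u_1$ depends continuously on $\zeta$. Hence there are $g_0>1$ and an open neighborhood $\mathcal U$ of $\omega$ on which the modified drive is regular, has $r(u)<s$, and satisfies $|E(h)|>g_0|\zeta|\operatorname{TV}(u)$.

Choose integers $K>2h^2/s^2$ and $J$ with $e^{2\pi\mathrm iJ/K}\in\mathcal U$. By adding multiples of $K$ to $J$, arrange that $J>K$ and $hK/J<s$. Put

$$h_0=h/J,\quad h'=Kh_0,\quad T=JKh_0,\quad\zeta_0=e^{\lambda h_0+2\pi\mathrm i/K},\quad\zeta=\zeta_0^J.$$

The two types are $(Jh_0,\zeta_0^J)$ and $(Kh_0,\zeta_0^K)$. We show that every small $\lambda>0$ works. Scalar stages are placed along $\iota_1$.

*(a)* For small $\lambda$, we have $\zeta\in\mathcal U$. Extend the drive by $u(t+h)=\zeta u(t)$, and let $w$ be its antiderivative with $w(lh)=\zeta^lE(h)/(\zeta-1)$, $l\in\mathbb Z$. The required input is $b=u+\hat w$.

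By (9), $b$ has no jumps on $h\mathbb Z$, and its other jumps are those of $u$. By (8),

$$\sum_j|b_j|\le|\zeta|\operatorname{TV}(u)/|\zeta-1|.$$

Multiply the trajectory and its input by $g_0(\zeta-1)/E(h)$. Then $\hat w=g_0S_0$ and $\sum_j|b_j|<1$.

*(b)* Use the input $d_0S_\tau$ and set $\hat w=gS_0$, where

$$g\,(e^{\lambda h'}-1+d_0h')=d_0\int_0^{h'}S_\tau=d_0h'+O(\lambda^2).$$

Then $g=1-\lambda/d_0+O(\lambda^2)$, uniformly in $\tau$. The drive on $[0,h')$ has the single breakpoint $\tau$ and the values

$$u_1=\lambda\big(1-d_0(h'-\tau)\big)+O(\lambda^2),\qquad u_2=\lambda(1+d_0\tau)+O(\lambda^2).$$

For small $\lambda$, we have $0<u_1<u_2$, so $w>0$ and $r(u)<h'<s$. Moreover,

$$r(u)=\frac{h'}{1+d_0\tau}+O(\lambda)>\frac{h'}2\ge\tau=\frac{E(\tau)}{u_1},$$

so the drive is regular. Finally, $g>g_0^{-1/2}$ for small $\lambda$.

*(c)* Let $(K_{\rm in},K_{\rm out})$ be $(J,K)$ or $(K,J)$. Define

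$$b(t)=\zeta_0^l\,\iota_{1+(l\bmod K_{\rm in})}\quad\text{on }\big[(l-\tfrac12)h_0,(l+\tfrac12)h_0\big).$$

By (8), $b$ is a combination of staircases of the input type, with jumps avoiding $h_0\mathbb Z$. It also satisfies $b(t+h_{\rm out})=\zeta_{\rm out}Zb(t)$, where $Z$ is a permutation matrix with $Z^{K_{\rm in}}=I$.

First consider $b$ on $[0,h_{\rm out})$ at $\lambda=0$. Each coordinate takes at most one nonzero value. For $K_{\rm in}=K$, this holds because $\zeta_0^K=1$. For $K_{\rm in}=J$, it holds because the interval meets only $K+1\le J$ cells. Thus $\|\int_0^tb\|$ increases strictly while $\|b\|=1$, and $b$ is a regular drive.

For output type II, its ratio is at most $h'<s$. For output type I, each coordinate is nonzero for a total time of at most $h/K+h_0\le2h/K$, and these times sum to $h$. The squared ratio is then at most $2h^2/K<s^2$. These properties persist for small $\lambda>0$, which we now fix.

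For a small rate $d$, define $W$ by

$$\big(\zeta_{\rm out}Z-(1-dh_{\rm out})I\big)W=\int_0^{h_{\rm out}}b.$$

Since $|\zeta_{\rm out}|>1$, the vector $W$ exists and stays bounded as $d\to0$. The sampled states $w(lh_{\rm out})=(\zeta_{\rm out}Z)^lW$ solve the node equation. The drives are images of $b-dW$ under multiples of unitary matrices. For small $d$, they are regular with a common ratio below $s$.

Furthermore, $\mathbf 1^T\hat w=(\mathbf 1^TW)S_0^{\rm out}$, where

$$\mathbf 1^TW=\frac{h_0(1+\zeta_0)(\zeta_{\rm out}-1)}{2(\zeta_0-1)(\zeta_{\rm out}-1+dh_{\rm out})}\ne0.$$

Scale $b$ and $w$ so that $\sum_j|b_j|_1\le d$, and take $\mathbf c$ to be a suitable complex multiple of $\mathbf 1$. This gives a stage with positive gain.

In all three cases, $w(t+T)=e^{\lambda T}w(t)$ follows from $\zeta_0^{JK}=e^{\lambda T}$, together with $Z^{K_{\rm in}}=I$ in (c). ∎

**Lemma 3.** *Let $s\in(\varphi,1)$ and $\epsilon\in(0,1)$. There are a network (6) with $d_v\le1$ and $\sigma_v<s^2$, a solution $w^\circ$ on $\mathbb R$ for $\theta=0$, and an irreducible nonnegative matrix $M=[m_{vv'}]$ such that:*

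*(i) $w^\circ(t+T)=e^{\lambda T}w^\circ(t)$ with $\lambda>0$, the broadcasts are $T$-periodic, and the state of some node $v_0$ is always a positive multiple of $\iota_1$;*

*(ii) all drives are regular, and among any node and its in-neighbors, no two broadcast simultaneously;*

*(iii) $M$ is supported on the edges, has row sums $d_v$, and satisfies $\operatorname{spr}(M)<\epsilon$ and $m_{vv'}>|B_{vv'}|_1$ on every edge.*

**Proof.** Apply Lemma 2 with $d_0<\epsilon^3$, and let $m\ge4$. Start from one converter from I to II with output phase $0$, called the root. Working upstream, attach to each unsupplied input a new stage with the required output phase. Use amplifiers for $m$ layers, and then one layer of converters from II to I.

Supply each remaining input by its own chain of $m$ slow stages. The total phase shift of such a chain ranges over an interval of length $mh'/4\ge h'$. For type II, we have $S_{\tau+h'}=S_\tau$. We can therefore make the first input of every chain equal to $S_0$ and connect it to the root.

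The resulting graph is strongly connected and has $2m+2$ layers arranged in a cycle. Let $\gamma_j$ be the gain of layer $j$, numbered in the direction of the signal. The product $G$ of these gains is $g_0^{m/2}$ times the two converter gains, which do not depend on $m$. Choose $m$ so that $G>1$, and put $\vartheta=G^{-1/(2m+2)}<1$.

There are positive amplitudes with $A_{j+1}=\vartheta\gamma_jA_j$ around the whole cycle. Multiply the trajectories of layer $j$ by $A_j$. Where an input with coefficient $b$ is supplied by a node with readout $\mathbf c$, set $B_{vv'}=\vartheta b\mathbf c^T$. Every node then receives exactly its required input. This proves (i) and (ii), with $v_0$ any slow node.

Since $\sum_{v'}|B_{vv'}|_1\le\vartheta d_v$, we can choose $m_{vv'}>|B_{vv'}|_1$ on the edges with row sums $d_v$. Rates are constant on each layer. Thus $M^{2m+2}\mathbf 1$ equals $\mathbf 1$ times the product of the layer rates, and

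$$\operatorname{spr}(M)\le d_0^{m/(2m+2)}\le d_0^{1/3}<\epsilon.\qquad∎$$

### 4.2 Divergence Analysis

We now restore the decaying offset. Shift time so that the wave $w^\circ$ has no broadcast in $[0,\tau_0]$, for some $\tau_0\in(0,T)$. Write $X=(w,\hat w)$ for the full state and $X^\circ$ for the state of the wave at time $0$.

**Lemma 4.** *Let $\epsilon_1>0$ and $\theta(t)=\Theta e^{-\eta_0t}$, with $\Theta,\eta_0>0$. If $\Theta(1+\eta_0)e^{-\eta_0\tau_0}$ is small enough, the network of Lemma 3 has a Zeno-free solution on $[0,\infty)$ with*

$$\|X(0)-X^\circ\|\le\epsilon_1,\qquad\|w(t)-w^\circ(t)\|\le\epsilon_1e^{\lambda t}.$$

**Proof.** Consider an initial state near $X^\circ$ and a nonnegative offset that is small in $C^1[\tau_0,T]$. No node broadcasts in $[0,\tau_0]$, since the left side of (7) stays negative there.

Treat the finitely many broadcasts of the wave in $(0,T)$ in chronological order. By Lemma 3(ii), their order among any node and its in-neighbors is locally fixed. Near a broadcast, the left side of (7) is a smooth function of time, the initial state, and the earlier broadcast times. Its time derivative is positive. Away from the broadcasts of that node, it is negative and bounded away from zero.

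By the implicit function theorem, each broadcast persists and depends in a $C^1$ manner on the initial state and the offset. No other broadcast appears. Hence $\Psi(X(0),\theta)=e^{-\lambda T}X(T)$ is given by a $C^1$ map near $(X^\circ,0)$, and $\Psi(X^\circ,0)=X^\circ$.

Put $\Xi_l=e^{-\lambda lT}X(lT)-X^\circ$ and $\theta_l(t)=e^{-2\lambda lT}\theta(lT+t)$. By homogeneity of (6)–(7), we need a small solution of

$$\Xi_{l+1}=\Lambda\Xi_l+\Phi(\Xi_l,\theta_l),$$

where $\Lambda=D_X\Psi(X^\circ,0)$, $\Phi(0,0)=0$, and $D_\Xi\Phi(0,0)=0$. The offsets satisfy

$$\|\theta_l\|_{C^1[\tau_0,T]}\le\Theta(1+\eta_0)e^{-\eta_0\tau_0}e^{-2\lambda lT}.$$

We use the Lyapunov–Perron method. Choose $\gamma\in(e^{-2\lambda T},1)$ that is not the modulus of an eigenvalue of $\Lambda$. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $\gamma$. On sequences with norm $\sup_l\gamma^{-l}\|\Xi_l\|$, consider

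$$\Xi_l=\sum_{0\le k<l}\Lambda^{l-1-k}P_-\Phi(\Xi_k,\theta_k)-\sum_{k\ge l}\Lambda^{l-1-k}P_+\Phi(\Xi_k,\theta_k),$$

with negative powers taken on the range of $P_+$. The two sums are bounded linear operators in this norm, applied to the sequence $\Phi(\Xi_k,\theta_k)$.

Fix a sufficiently small ball, and then take the offsets sufficiently small. The right side is a contraction of that ball into itself, and its fixed point solves the recursion. The bound between the times $lT$ follows from continuous dependence over one rescaled period. Each period contains the same finite number of broadcasts. ∎

**Theorem 1.** *Let $C>(3-\sqrt5)/2$. There are a strongly connected weighted digraph with $N\ge5$, a quadratic game on $[-1,1]^N$ satisfying Assumptions 1 and 2, thresholds with*

$$\sigma\|L\|^2<C,\qquad\max_i\sigma_id_i(d_i+\bar a_i/3)<C,$$

*an initial state, and numbers $\eta_0,\theta_0>0$ with the following property. Suppose Assumption 3 holds, let $\alpha,\beta>0$ be arbitrary, and set*

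$$\eta=\beta\eta_0,\qquad\delta_i(0)=c_i\theta_0/\ln(\kappa/\bar\xi).$$

*Then, almost surely, the solution of (3)–(4) is Zeno-free, $\|y(t)\|$ grows exponentially, and $\|x(t)-x^*\|=1$ for all $t\ge0$.*

**Proof.** Choose $s\in(\varphi,1)$ and $\epsilon\in(0,1)$ with $s^2(1+\epsilon)^2<C$. Call the network of Lemma 3 the core.

*Step 1: auxiliary nodes.* Add nodes $\mathsf a,\mathsf b,\mathsf s$ with thresholds $1/4<s^2$ and with all incoming matrices $B$ equal to zero. For small $\nu\in(0,1)$, extend $M$ by

$$m_{\mathsf av_0}=m_{\mathsf{ba}}=\nu,\qquad m_{\mathsf{sb}}=1,\qquad m_{v\mathsf s}=\nu\ \text{ for every core node }v.$$

In each core row, subtract $\nu$ from one of the original positive entries. The rates remain the row sums, so $d_{\mathsf s}=1$.

The new $M$ is irreducible. As $\nu\to0$, it tends to the direct sum of the old matrix and a nilpotent matrix. Fix $\nu$ so small that $\operatorname{spr}(M)<\epsilon$ and $m_{vv'}>|B_{vv'}|_1$ still holds on the core edges. Nodes $\mathsf a$ and $\mathsf b$ have state zero at all times.

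*Step 2: start from a simultaneous broadcast.* For a core state $(w^0,\hat w^0)$, let $u_v^0$ be the core velocity in (6), and put $q_v=w_v^0-\hat w_v^0-u_v^0$. Let $C_0>0$ bound all $|q_v|_1$ and $\|w_v^0-\hat w_v^0\|$ on the unit ball around $X^\circ$. Set $H=2C_0/\nu$ and $\Theta=3H^2/4$.

Apply Lemma 4 with a small $\epsilon_1\le1$ and a large $\eta_0$. Let $(w^0,\hat w^0)$ be the resulting state at time $0$. Define $B_{v\mathsf s}=q_v\iota_1^T/H$, so that $|B_{v\mathsf s}|_1<\nu$. Start at time $-1$ from

$$w_v=\hat w_v=\hat w_v^0\ \text{ on the core},\qquad w_{\mathsf s}=\hat w_{\mathsf s}=H\iota_1.$$

On $[-1,0)$, a core node has the constant velocity $w_v^0-\hat w_v^0$. Its squared error is at most $C_0^2<\Theta\le\theta(t)$, so it does not broadcast. The core therefore reaches $(w^0,\hat w^0)$ at time $0$.

Meanwhile, $w_{\mathsf s}(t)=-tH\iota_1$, and the left side of (7) at $\mathsf s$ equals $H^2((t+1)^2-1/4)$. This crosses $\theta(t)$ exactly at $t=0$. Node $\mathsf s$ then broadcasts zero and remains there, and the core follows the solution of Lemma 4.

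For small $\epsilon_1$, Lemma 3(i) shows that $\operatorname{Re}\iota_1^Tw_{v_0}(t)$ is at least a positive constant times $e^{\lambda t}$ on $[-1,\infty)$. Scale the solution by a constant, and $\theta$ by its square, so that

$$\operatorname{Re}\iota_1^Tw_{v_0}(t)\ge e^{\lambda(t+1)}\ge1. \tag{10}$$

Put $\theta_0=\theta(-1)$.

*Step 3: nonnegative scalar weights.* We use a covering graph, as in Gross and Tucker (1987) and, for signed consensus, Hendrickx (2014). Let $\mathcal H$ be the group of $J\times J$ monomial matrices whose nonzero entries are $n$th roots of unity, with $n\ge4$ even. Its elements are unitary and sum to zero.

A matrix whose only nonzero entry is an $n$th root of unity is the average of two elements of $\mathcal H$. To see this, complete it to an element of $\mathcal H$ and reverse the signs of the added entries. Also, any complex number $b$ is a nonnegative combination of two adjacent roots, with total weight at most $|b|/\cos(\pi/n)$.

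For large $n$, each edge therefore has positive weights $\pi_{vv'}(U)$, $U\in\mathcal H$, with

$$\sum_U\pi_{vv'}(U)=m_{vv'},\qquad\sum_U\pi_{vv'}(U)\,U=B_{vv'}. \tag{11}$$

Here any unused weight is spread uniformly over $\mathcal H$.

The players are the triples $(v,U,l)$ with $U\in\mathcal H$ and $1\le l\le n_v$. Along each edge, player $(v,U,l)$ hears $(v',UU',l')$ with weight $\pi_{vv'}(U')/n_{v'}$. This graph is strongly connected, and players of class $v$ have in-degree $d_v$. Give them the threshold $\sigma_v$.

The $(v,v')$ block of $A$ has row sums $m_{vv'}$ and column sums $m_{vv'}n_v/n_{v'}$. Its norm is thus at most $m_{vv'}\sqrt{n_v/n_{v'}}$. Hence

$$\|A\|\le\|DMD^{-1}\|,\qquad D=\operatorname{diag}\{\sqrt{n_v}\}.$$

Let $p'$ and $p''$ be positive left and right Perron vectors of $M$. If $n_v=p'_v/p''_v$, then $DMD^{-1}$ and its transpose share the positive eigenvector $(\sqrt{p'_vp''_v})_v$. Its norm is then $\operatorname{spr}(M)$.

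Take large integers $n_v$ nearly proportional to these ratios. Then $\bar a_i\le\|A\|<\epsilon$ and $\|L\|<1+\epsilon$. Both threshold inequalities follow.

*Step 4: the game.* Mark $2J$ players of class $\mathsf a$, and identify the corresponding coordinates of $\mathbb R^N$ with $\mathbb C^J$. Let $j$ be the marked player representing the real part of the first entry, and let $o=(v_0,I,1)$. Define

$$f_o(x)=\tfrac12(x_o+x_j)^2,\qquad f_i(x)=\tfrac12x_i^2\quad(i\ne o).$$

Assumptions 1 and 2 hold with $\bar l=\sqrt2$ and $\mu=1/2$, and $x^*=0$.

Set $x(t)\equiv-\iota_o$. For $i=(v,U,l)$, let the marked part of $y_i(t)$ be $Uw_v(\beta t-1)$. For unmarked $k$, let $y_{ik}\equiv x_k$. We check that this is the solution of (3)–(4).

The term $a_{ik}(\hat y_{ik}-\hat x_k)$ vanishes for unmarked $k$. It also vanishes for marked $k$, since only class $\mathsf b$ hears such a player, and there $\hat y_{ik}=0=x_k$. By (11), the marked part of $z_i$ is $-Uu_v$, and the rest is zero. So the estimate equation holds. As $U$ is unitary and $e_{x_i}=0$, the trigger (5) coincides with (7).

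For $i\ne o$, we have $F_i(y_i)=y_{ii}=0$, so $x_i$ stays at zero. By (10), $F_o(y_o)=y_{oj}-1\ge0$, so the projection keeps $x_o$ at $-1$ for every $\alpha$. Finally, $y_{oj}(t)\ge e^{\lambda\beta t}$. ∎

**Remark 2.** With $C=2/5$, the example satisfies (1). Its step sizes can be chosen to meet the remaining conditions of Huo et al. (2023), so their Theorem 10 is false as stated. In their proof, the event-error term of equation (26) carries a factor $\beta$, which is lost on the way to equation (31). Increasing $\beta$ therefore does not dominate that term.

**Remark 3.** The large $\eta_0$ serves only to reach the wave from a simultaneous initial broadcast. If nonzero initial event errors with $\rho_i(0)\le0$ are allowed, any $\eta>0$ works: take a small $\Theta$ in Lemma 4 and set $w_{\mathsf s}=0$.

### 4.3 Analysis of Convergence and Zeno Behavior

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $0<\alpha<2\mu/(N\bar l^2)$, and*

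$$\sigma_id_i(d_i+\bar a_i/3)<\tfrac14\quad\text{for every }i. \tag{12}$$

*There is a $\beta^*$ such that, for $\beta>\beta^*$, the algorithm (3)–(4) is Zeno-free and $x$ and all $y_i$ converge exponentially to $x^*$. This holds for every initial state, every choice of the other trigger parameters, and every sample path.*

**Proof.** We adapt the estimate of Nowzari and Cortés (2016), with left-eigenvector weights as in Yi et al. (2014), to the leader terms in (3). Put

$$\varepsilon_i=y_i-x,\qquad\hat\varepsilon_i=\hat y_i-\hat x,\qquad Q_i=\sum_ka_{ik}\|\hat\varepsilon_i-\hat\varepsilon_k\|^2,\qquad\Pi=\sum_{i,j}p_ia_{ij}\hat\varepsilon_{ij}^2.$$

The Cauchy–Schwarz inequality gives $\|z_i\|^2\le d_iQ_i$. Since $\xi_i>\underline\xi$, between broadcasts we have

$$e_{x_i}^2+\|e_{y_i}\|^2\le\sigma_id_iQ_i+O(e^{-\eta t}). \tag{13}$$

By (2), $\sum_ip_iz_i=0$ and $\sum_ip_i\hat\varepsilon_i^Tz_i=\frac12\sum_ip_iQ_i$. Using $\varepsilon_i=\hat\varepsilon_i-e_{y_i}+e_x$, we obtain

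$$
\begin{aligned}
\Sigma:=\frac1\beta\sum_ip_i\varepsilon_i^T\dot y_i
={}&-\frac12\sum_ip_iQ_i-\Pi+\sum_ip_ie_{y_i}^Tz_i\\
&+\sum_{i,j}p_ia_{ij}\hat\varepsilon_{ij}(e_{y_{ij}}-e_{x_j}).
\end{aligned}
$$

Choose $\gamma\in(0,1)$ such that the left side of (12) is at most $\gamma^2/4$ for all $i$. Young's inequality gives

$$e_{y_i}^Tz_i\le d_i\|e_{y_i}\|^2+\tfrac14Q_i,\qquad
\hat\varepsilon_{ij}(e_{y_{ij}}-e_{x_j})\le\gamma\hat\varepsilon_{ij}^2+\gamma^{-1}\big(\tfrac13e_{y_{ij}}^2+e_{x_j}^2\big).$$

By (2) and (13),

$$
\begin{aligned}
\Sigma&\le-\frac14\sum_ip_iQ_i-(1-\gamma)\Pi+\frac1\gamma\sum_ip_i\Big(d_i+\frac{\bar a_i}3\Big)\big(e_{x_i}^2+\|e_{y_i}\|^2\big)\\
&\le-(1-\gamma)\Big(\frac14\sum_ip_iQ_i+\Pi\Big)+O(e^{-\eta t}).
\end{aligned}
$$

The last quadratic form is positive definite in $\hat\varepsilon$. Indeed, if it vanishes, all $\hat\varepsilon_i$ agree by strong connectivity, and each coordinate is zero because every player is heard by someone. By (13), $\|\varepsilon\|^2$ is at most a constant times $\|\hat\varepsilon\|^2$, plus $O(e^{-\eta t})$. Hence $\Sigma\le-k_0\|\varepsilon\|^2+O(e^{-\eta t})$, where $k_0>0$ depends only on the graph and the $\sigma_i$.

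Let $\tilde x=x-x^*$. The map $x\mapsto\mathbb P_{\mathcal X}(x-\alpha F(x))$ is a contraction with factor $k_1=(1-2\alpha\mu+\alpha^2N\bar l^2)^{1/2}<1$. Using the estimates in place of $x$ inside $F$ changes its value by at most $\alpha\bar l\|\varepsilon\|$. Thus

$$\tilde x^T\dot x\le-(1-k_1)\|\tilde x\|^2+\alpha\bar l\|\tilde x\|\|\varepsilon\|,\qquad\|\dot x\|\le2\|\tilde x\|+\alpha\bar l\|\varepsilon\|.$$

For $V=\frac12\|\tilde x\|^2+\frac12\sum_ip_i\|\varepsilon_i\|^2$, it follows that

$$\dot V\le-(1-k_1)\|\tilde x\|^2+(2+\alpha\bar l)\|\tilde x\|\|\varepsilon\|-(\beta k_0-\alpha\bar l)\|\varepsilon\|^2+O(e^{-\eta t}).$$

If $\beta k_0>\alpha\bar l+(2+\alpha\bar l)^2/(4(1-k_1))$, then $\dot V\le-k_2V+O(e^{-\eta t})$ for some $k_2>0$.

In particular, states and velocities are bounded while the solution exists. A broadcast at time $t>0$ requires $e_{x_i}^2+\|e_{y_i}\|^2\ge\delta_i(t)\ln\kappa/c_i$. So each player's inter-event times have a positive lower bound on every bounded interval. Zeno behavior is excluded, and $V$ decays exponentially. ∎

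**Corollary 1.** $\ 9/37\le C^*\le(3-\sqrt5)/2$.

**Proof.** The upper bound is Theorem 1. The $i$th row of $L$ gives $\|L\|^2\ge d_i^2+\bar a_i^2$, and $d_i\bar a_i/3\le d_i^2/36+\bar a_i^2$. Hence $d_i(d_i+\bar a_i/3)\le\frac{37}{36}\|L\|^2$, and $\sigma\|L\|^2<9/37$ implies (12). ∎

**Remark 4.** Theorem 1 also shows that the constant $1/4$ in (12) cannot be raised above $\varphi^2$. Thus the local condition is within a factor $1.53$ of the best one of its form.

## 5 Numerical Examples

A drive with four values already suffices to contradict (1).

| Value $u_j$ | Duration | $E$ at the end of the piece | $\lvert E\rvert/\lvert u_j\rvert$ |
|---|---|---|---|
| $30+3\mathrm i$ | $0.70$ | $21+2.1\mathrm i$ | $0.7000$ |
| $50+3\mathrm i$ | $0.27$ | $34.5+2.91\mathrm i$ | $0.6912$ |
| $75+2\mathrm i$ | $0.23$ | $51.75+3.37\mathrm i$ | $0.6912$ |
| $100$ | $0.18289\ldots$ | $100-\sqrt{909-3.37^2}+3.37\mathrm i$ | $0.7012$ |

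The moduli $|u_j|$ increase and the last ratio is the largest, so the drive is regular. We also have $|u_4-E(h)|=\sqrt{909}=|u_1|$ and

$$\operatorname{TV}(u)=20+\sqrt{626}+\sqrt{629}<70.10<70.12<|E(h)|.$$

The drive is therefore amplifying, with $r(u)^2<0.492$. Using it in Lemma 2 gives a diverging example that satisfies (1) for large $N$.

On other graphs, (12) is much less restrictive than (1). Take a directed ring with unit weights, and let every other player also hear player 1 with unit weight. Then $d_i\le2$, so (12) permits every $\sigma<3/56$, whatever the size of the network. Since $\|L\|^2\ge N-1$, condition (1) requires $\sigma\le1/(2N)$.

## 6 Conclusion and Future Work

We showed that the threshold condition (1) does not guarantee convergence of stochastic event-triggered NE seeking on weighted digraphs. No condition $\sigma\|L\|^2\le C$ with $C>(3-\sqrt5)/2$ does so for all trigger parameters and initial states. With suitable step sizes, every $C<9/37$ suffices.

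The exact value of $C^*$ remains open. Lemma 1 shows that amplifiers with one broadcast per period cannot lower the upper bound. Our graphs are very large, and divergence is proved from a particular symmetric initial state. It would be useful to know whether divergence under (1) also occurs on small graphs, with a common threshold, or from an open set of initial states.
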